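# How Many Hessian-Vector Products Does Curvature-Aware Noise Need? A Polynomial Method for Adaptive Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in differentially private training can be correlated across iterations and tuned to the curvature of the loss. NoiseCurve (Gu et al., 2025) does this using the eigenvalues of a Hessian upper bound, but estimating those eigenvalues is too expensive for very large models. We determine this cost, counted in exact Hessian-vector products. Suppose the curvature matrix, scaled by the learning rate, is positive semidefinite with norm at most 1 and trace at most $\tau\ge 1/b$. For any fixed approximation factor, a near-optimal $b$-banded noise correlation then takes $\min\{b^{1/2},(b\tau)^{1/3}\}$ products, up to powers of $\log b$. The upper bound holds for every model size and training length. The lower bound holds against all adaptive algorithms once the model has $b\tau$ parameters.

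The lower bound follows from a general theorem. If a randomly rotated matrix contains $O(qr)$ suitably random eigenvalues in an interval, then the acceptance probability of any $q$-product algorithm is within $2^{-r}$ of a polynomial of degree $2qr$ in any further eigenvalue in that interval. The theorem also determines, up to logarithmic factors, the cost of constant-factor estimates of two other quantities: the effective dimension of a positive semidefinite matrix under any decay profile, and the Schatten norms of order below 2.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD; Abadi et al., 2016) protects training data by clipping gradients and adding Gaussian noise. Matrix factorization mechanisms (DP-MF) recover part of the lost accuracy by correlating this noise over time through a mixing matrix $C$. Gu et al. (2025) observed that the best $C$ depends on curvature. Their method, NoiseCurve, minimizes an objective built from all $p$ eigenvalues of a Hessian upper bound.

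For a large model, the Hessian is accessible only through Hessian-vector products. Gu et al. therefore compute the leading eigenvalues and extrapolate the others with a fitted curve. The extrapolation has no guarantee, and they name the cost of eigenvalue estimation as the obstacle to billion-parameter models. We ask how many products are needed, and more generally what $q$ products can reveal about a spectrum.

Lanczos iteration finds about $q$ outlying eigenvalues and about $q$ moments of the rest. An adaptive algorithm has many other options, and the main difficulty is to rule them out. We do so with a *mask*: a small random set of eigenvalues behind which the remaining spectrum is visible only through its moments. For a mask drawn from the circular orthogonal ensemble, the likelihood of every adaptive transcript has an exact formula.

Our contributions are as follows.

1. **We prove a polynomial method for adaptive matrix-vector algorithms** (Theorem 4.1). The mask has size nearly linear in $q$. As a consequence, one Lanczos run of $O(q\log p)$ steps simulates any $q$-product algorithm, up to a perturbation of the eigenvalue counts by $O(\sqrt p+q\log p)$ (Theorem 4.3).
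2. **We determine the cost of a near-optimal mixing matrix** for positive semidefinite (PSD) curvature, up to logarithmic factors (Theorem 5.1). It is set by the band size and the trace.
3. **We determine the cost of estimating the tail of the spectrum,** in the forms listed in Table 1 (Theorems 6.1 and 6.2).

**Table 1.** Products needed for a fixed approximation factor, up to logarithmic factors.

| Task | Input class | Products |
|---|---|---|
| $b$-banded mixing matrix | $0\preceq H\preceq I$, $\operatorname{Tr}H\le\tau$, $p\ge b\tau\ge1$ | $\min\{b^{1/2},(b\tau)^{1/3}\}$ |
| $\operatorname{Tr}H(H+\lambda I)^{-1}$ | PSD, $j$-th eigenvalue at most $u_j$ | $\min_j\,(j+\sqrt{u_j/\lambda})$ |
| $\operatorname{Tr}H^\alpha$, $0<\alpha<1$ | PSD | $p^{1/(1+2\alpha)}$ |
| Nuclear norm | symmetric | $p^{1/2}$ |

## 2 Related Work

**Correlated Noise and Curvature.** Kairouz et al. (2021) and Denisov et al. (2022) developed correlated noise for training, and Choquette-Choo et al. (2023) introduced banded mixing matrices. The Hessian spectrum enters the utility bounds of Ma et al. (2022) and Choquette-Choo et al. (2024). Gupta and Viswanadha (2026) evaluate correlated noise under momentum and compare with the NoiseCurve objective. We know of no earlier bound on the number of products needed to optimize that objective.

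**Estimating Spectra.** Our algorithms use stochastic Lanczos quadrature (Ubaru et al., 2017; Chen et al., 2021). Musco et al. (2018) combine deflation with polynomial approximation for spectral sums, including Schatten norms. Bhattacharjee et al. (2025) show that Lanczos quadrature deflates implicitly, and give nearly tight bounds for additive Wasserstein error. The upper bounds in Section 6 follow these ideas. What is new in that section is the matching lower bounds.

**Adaptive Lower Bounds.** Simchowitz et al. (2018) and Braverman et al. (2020) obtain lower bounds for extreme eigenvalues from spiked and Wishart matrices. The closest work is Chewi et al. (2023); see also Bakshi and Narayanan (2023). They simulate $q$ adaptive products by a block Krylov method with about $q^2$ vectors, and then match moments using eigenvalues of polynomially large multiplicity. This gives square-root lower bounds when only the condition number is restricted and the dimension is large. Our trace and decay constraints leave room for only about $q$ large eigenvalues, so we avoid that reduction.

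**Sources of the Technique.** Approximating acceptance probabilities by polynomials is standard in query complexity (Beals et al., 2001). Moment-matched priors are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Our column-by-column reduction of a circular ensemble follows Killip and Nenciu (2004). Related factorizations of characteristic polynomials appear in Neretin (2002) and Bourgade et al. (2008).

## 3 Motivation

Let $H=\eta\hat H$ be the Hessian upper bound times the learning rate. Write its eigenvalues as $\mu_1\ge\dots\ge\mu_p$, and assume for now that they lie in $[0,1]$. For $T$ iterations, put
$$v(x)=\big((1-x)^{T-1},\dots,1-x,1\big)^\top .$$
With $X=C^\top C$, the NoiseCurve objective is proportional to
$$F_H(X)=\operatorname{Tr}(X^{-1}W),\qquad W=\sum_{i=1}^p\mu_i\,v(\mu_i)v(\mu_i)^\top. \tag{1}$$
For a quadratic loss, (1) is the expected increase in final loss caused by the noise, up to a factor independent of $X$ (Gu et al., 2025, Theorem 4.1). It is minimized over
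$$\mathcal X_b=\{X\succ0:\ \operatorname{diag}X=\mathbf 1,\ X_{st}=0\text{ for }|s-t|\ge b\}.$$
We call $X\in\mathcal X_b$ *$R$-optimal* if $F_H(X)\le R\inf_{\mathcal X_b}F_H$.

A *$q$-product algorithm* chooses at most $q$ vectors $g\in\mathbb R^p$ and receives each $Hg$ exactly. It may be adaptive and randomized, and its other computation is unrestricted apart from Borel measurability. It *solves* a task on a class of matrices if it succeeds with probability at least $2/3$ on every member.

There are two familiar ways to see the spectrum down to scale $\lambda$. One can remove the top $j$ eigenvalues with about $j$ products. One can also filter the rest with a Chebyshev polynomial of degree about $\sqrt{\mu_j/\lambda}$. Together they cost about
$$Q_\mu(\lambda)=\min_{j\ge1}\Big(j+\sqrt{\mu_j/\lambda}\Big),\qquad\text{where }\mu_j=0\text{ for }j>p. \tag{2}$$
A trace bound gives $\mu_j\le\tau/j$, and hence $Q_\mu(\lambda)\le1+2(\tau/\lambda)^{1/3}$.

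This also shows what a matching hard instance must look like. To defeat filtering it needs eigenvalues of size $q^2\lambda$. At $q\approx(\tau/\lambda)^{1/3}$, the trace bound allows only about $q$ of them. These few eigenvalues must hide a much longer tail from every adaptive strategy.

## 4 A Polynomial Method for Hessian-Vector Products

We first treat one hidden eigenvalue and then many. All proofs are in Appendix A.

### 4.1 Hiding One Eigenvalue

Draw angles $\theta_1,\dots,\theta_N$ with joint density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|$. A *mask of size $N$* on a compact interval $\mathcal I$ is the diagonal matrix with entries $\cos\theta_j$, mapped affinely from $[-1,1]$ onto $\mathcal I$.

**Theorem 4.1 (Polynomial Method).** *Let $q,r\ge1$ be integers, and let $Y$ be a mask of size $N=1000qr$ on $\mathcal I$. Fix any real diagonal matrix $\Lambda$. For $x\in\mathcal I$ let*
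$$H_x=O(\Lambda\oplus Y\oplus x)O^\top,$$
*where $O$ is an independent Haar orthogonal matrix. For every $q$-product algorithm $\mathcal A$ with output in $[0,1]$, there is a polynomial $P$ of degree at most $2qr$ such that*
$$\sup_{x\in\mathcal I}\big|\mathbb E\,\mathcal A(H_x)-P(x)\big|\le2^{-r}.$$

The proof writes the masked block as the real part of a symmetric unitary matrix. After $q$ products, the revealed part of this matrix is a partial isometry $J$ of rank $2q$. We show that the likelihood of the hidden eigenvalue $x=\cos\theta$ is exactly proportional to
$$\big|\det(I-e^{-i\theta}J)\big|^{-1},$$
whatever strategy chose the products. This is the inverse square root of a trigonometric polynomial of degree $2q$. That polynomial concentrates near 1, so a short Taylor expansion completes the argument.

### 4.2 Hiding a Spectrum

The law of the mask depends on neither $x$ nor $\Lambda$. One mask can therefore hide many eigenvalues.

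**Corollary 4.2 (Moment Matching).** *Let $q,r,Y,\Lambda$ be as above. Let $\nu,\nu'$ be probability measures on $\mathcal I$ with the same first $2qr$ moments. Form a Haar-rotated matrix whose eigenvalues are those of $\Lambda\oplus Y$ together with $m$ independent draws, either all from $\nu$ or all from $\nu'$. The two resulting output laws of any $q$-product algorithm are within total variation distance $2m\,2^{-r}$.*

Let $n_H(y)$ be the number of eigenvalues of $H$ that are at most $y$.

**Theorem 4.3 (Simulation by Lanczos).** *Let $\mathcal A$ be a $q$-product algorithm for symmetric $p\times p$ matrices with spectrum in $\mathcal I$. Put $r=\lceil\log_2(200p)\rceil$ and assume $1000qr<p$. There is an algorithm that accesses its input only through $qr+1$ Lanczos steps from one Gaussian vector and has the following property. On every such input $H$, its output is within total variation distance $0.01$ of $\mathcal A(H')$. Here $H'$ is a random matrix with spectrum in $\mathcal I$ that satisfies, with probability at least $0.99$,*
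$$\sup_y|n_{H'}(y)-n_H(y)|=O(\sqrt p+q\log p).$$

Thus, for any spectral task that tolerates such a perturbation, adaptivity saves at most a factor $O(\log p)$ over a single Lanczos run.

## 5 Computing the Mixing Matrix

### 5.1 The Algorithm

Draw $\ell$ standard Gaussian probes, and let $w_i$ be their mean squared coordinate along the $i$-th eigenvector. The $w_i$ are independent $\chi^2_\ell/\ell$ variables. Put
$$\sigma=\sum_iw_i\delta_{\mu_i}.$$
Running $k+1$ Lanczos steps on each probe and averaging the Gauss quadrature rules gives a positive measure $\hat\sigma$ on $[\mu_p,\mu_1]$. It has the same moments as $\sigma$ through degree $2k+1$ (Golub and Meurant, 2010).

We use $\hat\sigma$ directly in (1), with no curve fitting. Curvature is needed only for the last $\tilde O(b)$ iterations. Let $L=\log_2(4b)$.

> **Algorithm 1: Mixing matrix from Lanczos quadrature**
>
> **Input:** products with $H$, horizon $T$, band size $b$, trace bound $\tau$, accuracy $\gamma\in(0,1/2]$.
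>
> 1. Set $T_0=\min\{T,\lceil3bL^2/\gamma^2\rceil\}$ and $\ell=\lceil8\gamma^{-2}\ln(20T_0)\rceil$.
> 2. Set $k=\lceil1+\min\{T_0^{1/2},2(T_0\tau)^{1/3}\}\rceil\cdot\lceil\ln(30T_0^3/\gamma^2)\rceil$, and compute $\hat\sigma$.
> 3. At horizon $T_0$, form $\hat W=\int x\,v(x)v(x)^\top d\hat\sigma$ and $\rho=(\gamma^2/T_0)\int x\,d\hat\sigma$.
> 4. Let $\hat X$ minimize $\operatorname{Tr}(X^{-1}(\hat W+\rho I))$ over $\mathcal X_b$ at horizon $T_0$.
> 5. **Output** $X_\gamma\oplus\hat X$, where $X_\gamma$ is the explicit matrix of Lemma A.2, of size $T-T_0$.

The output meets the usual DP-MF constraints. When $H$ is computed from public data, the privacy accounting is therefore unchanged.

### 5.2 Optimality

**Theorem 5.1 (Cost of the Mixing Matrix).** *Fix $R>1$. Let $2\le b\le T$ and $\tau\ge1/b$, and put $B=\min\{b^{1/2},(b\tau)^{1/3}\}$. Consider finding an $R$-optimal $X\in\mathcal X_b$ on the class of $p\times p$ matrices with $0\preceq H\preceq I$ and $\operatorname{Tr}H\le\tau$.*

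*(a) For all $p$ and $T$, Algorithm 1 with a suitable $\gamma=\gamma(R)$ solves this task with $O_R(B\log^3b)$ products.*

*(b) There is $c_R>0$ such that, if $p\ge b\tau$ and $1\le q\le c_RB/\log^3b$, no $q$-product algorithm solves it.*

In the hard instances, almost all of the trace lies at one of several small scales. The mask hides which scale it is, and no single mixing matrix serves half of the candidates.

## 6 Estimating the Tail for Larger Models

### 6.1 Arbitrary Decay Profiles

Predicting the loss is a different task from choosing the noise. For independent noise,
$$F_H(I)=\sum_i\frac{1-(1-\mu_i)^{2T}}{2-\mu_i}.$$
This is within absolute constant factors of $d_H(1/T)$, where $d_H(\lambda)=\operatorname{Tr}H(H+\lambda I)^{-1}$ is the effective dimension. We determine the cost of estimating it under any known upper bound on the eigenvalues.

**Theorem 6.1 (Effective Dimension).** *Fix $R>1$. Let $\lambda>0$ and $u_1\ge\dots\ge u_p\ge0$, and put $Q=Q_u(\lambda)$ as in (2). Consider estimating $d_H(\lambda)$ within a factor $R$ on PSD matrices with $\mu_j\le u_j$ for all $j$. Lanczos quadrature solves this task with $O_R(Q\log(2+u_1/\lambda))$ products. For some $c_R>0$, no $q$-product algorithm with $1\le q\le c_RQ/\log(2Q)$ solves it.*

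Take the power law $u_j=j^{-a}$, with $\lambda=1/T$ and $p$ large. About $T^{1/a}$ eigenvalues can exceed $\lambda$, yet the cost is $\tilde\Theta(T^{1/(a+2)})$. Computing those eigenvalues one at a time is thus polynomially wasteful. Below this cost, no extrapolation rule is reliable over the whole class.

### 6.2 Schatten Norms and Negative Eigenvalues

**Theorem 6.2 (Power Sums).** *Fix $R>1$ and $0<\alpha<1$. As $p\to\infty$, each of the following can be estimated within a factor $R$ using $O(p^{1/(1+2\alpha)}\log p)$ products, and requires $\Omega(p^{1/(1+2\alpha)}/\log p)$ products:*

*(i) $\operatorname{Tr}H^\alpha$ on PSD matrices;*

*(ii) $\sum_i|\mu_i|^{2\alpha}$ on symmetric matrices.*

*Moreover, estimating $\sum_i\max(\mu_i,0)$ within a factor $R$ on symmetric matrices requires $\Omega(\sqrt p/\log p)$ products.*

Gu et al. obtain their upper bound by discarding the negative eigenvalues of a Hessian. The last diagonal entry of $W$ is then $\sum_i\max(\mu_i,0)$. In the worst case, even this one entry has a cost that grows with the model. Products with a PSD matrix, such as the Gauss–Newton matrix, avoid the obstruction.

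## 7 Discussion and Limitations

For PSD curvature, the number of products needed to tune correlated noise does not grow with the model, and Lanczos quadrature attains it up to logarithmic factors. Three limitations remain.

1. We assume exact arithmetic and count only products. Each product still becomes more expensive as the model grows.
2. Optimality in Theorem 5.1 refers to objective (1). We report no experiments and make no claim about test accuracy.
3. The lower bounds are worst-case over the stated classes, and their constants are not optimized. In particular, Theorem 5.1(b) says nothing at the band sizes $b\le20$ used in the experiments of Gu et al.

## A Proofs

### A.1 Proof of Theorem 4.1

We use two facts about the circular orthogonal ensemble $\mathrm{COE}(n)$.

**(F1)** It is the unique probability law on $n\times n$ symmetric unitary matrices that is invariant under $U\mapsto VUV^\top$ for every unitary $V$. It is the law of $O\operatorname{diag}(e^{i\theta_j})O^\top$, where $O$ is Haar orthogonal and independent of the angles, and the angles have the density in Section 4.1 (Forrester, 2010, Ch. 2).

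**(F2)** If $U\sim\mathrm{COE}(n)$ and $Z_n=|\det(I-U)|$, then for $\operatorname{Re}s>-1$ (Keating and Snaith, 2000),
$$\mathbb EZ_n^s=\prod_{j=0}^{n-1}g_j(s),\qquad g_j(s)=\frac{\Gamma(1+j/2)\,\Gamma(1+j/2+s)}{\Gamma(1+j/2+s/2)^2}.$$

**Reduction.** An affine change of variable lets us take $\mathcal I=[-1,1]$. A product with $O(\Lambda\oplus M)O^\top$ can be simulated by one product with $M$, so we may drop $\Lambda$. Averaging over the random seed lets us take the algorithm to be deterministic.

Put $n=N+1$. Let $\mathbb E$ refer to $U\sim\mathrm{COE}(n)$. Let $\mathbb E_\theta$ refer to $U=O(U'\oplus e^{i\theta})O^\top$, with $U'\sim\mathrm{COE}(N)$ and $O$ Haar orthogonal. Under the second law, $\operatorname{Re}U$ is distributed as $H_{\cos\theta}$. Let $\phi(U)$ be the output of the algorithm on $\operatorname{Re}U$.

**Step 1: What the products reveal.** Let $U\sim\mathrm{COE}(n)$. We construct increasing $\sigma$-fields $\mathcal F_t$ that determine the first $t$ answers, together with decompositions
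$$U=J_t+E_tU_tE_t^\top. \tag{3}$$
They will have these properties:

- $J_t$ and $E_t$ are $\mathcal F_t$-measurable.
- $J_t$ is symmetric, $E_t$ has $n-2t$ orthonormal columns, and $E_t^*J_t=0$.
- $U_t\sim\mathrm{COE}(n-2t)$ is independent of $\mathcal F_t$.

Start with $J_0=0$ and $E_0=I$. Replacing $(E_t,U_t)$ by $(E_tV^*,VU_tV^\top)$ preserves (3) for any unitary $V$. Given the next query $g$, choose an $\mathcal F_t$-measurable $V$ that makes $E_t^\top g$ a multiple of $e_1$. Reveal the first column $y$ of $U_t$. This determines $Ug$, and hence the answer $\operatorname{Re}(Ug)$.

Almost surely, a further unitary that fixes $e_1$ and depends only on $y$ turns this column into $(a,\rho,0,\dots,0)^\top$ with $\rho>0$. Symmetry and orthogonality of the columns then force
$$U_t=\begin{pmatrix}a&\rho\\ \rho&-\bar a\end{pmatrix}\oplus U_{t+1}.$$
By (F1), the conditional law given $y$ is invariant under the unitaries that fix both $e_1$ and $y$. These act on $U_{t+1}$ by all unitary congruences. So $U_{t+1}$ is conditionally $\mathrm{COE}(n-2t-2)$. Moving the $2\times2$ block into $J_t$ completes the induction. We make all choices by a fixed measurable rule.

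**Step 2: Factoring the determinant.** Write $J=J_q$, $E=E_q$ and
$$D(w)=\det(I-wJ).$$
Since $J=(I-EE^*)U$, the polynomial $D$ has degree at most $2q$ and bounded coefficients.

Fix $|w|=1$. If $D(w)=0$, some $x\neq0$ satisfies $Jx=\bar wx$. Then $\|Jx\|=\|Ux\|$, which forces $Ux=\bar wx$. This has probability zero. We may therefore define the symmetric matrix
$$\Theta=wE^\top(I-wJ)^{-1}E.$$
To see that $\Theta$ is unitary, take any $\xi$ and let $x=(I-wJ)^{-1}E\xi$. The identity $x=wJx+E\xi$ gives $\|x\|^2=\|Jx\|^2+\|\xi\|^2$. Equation (3) gives $\|x\|^2=\|Jx\|^2+\|E^\top x\|^2$. Hence $\|\Theta\xi\|=\|\xi\|$.

A symmetric unitary matrix can be written as $\Theta=V^\top V$ with $V$ unitary. Sylvester's determinant identity now gives
$$\det(I-wU)=D(w)\det(I-U_q\Theta)=D(w)\det(I-VU_qV^\top). \tag{4}$$
By (F1), the modulus of the last factor is independent of $\mathcal F_q$ and distributed as $Z_{n-2q}$.

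**Step 3: Concentration.** The matrix $wU$ is also $\mathrm{COE}(n)$. So (4) and (F2) give, for imaginary $s$,
$$\mathbb E|D(w)|^s=\prod_{j=n-2q}^{n-1}g_j(s). \tag{5}$$
The right side is analytic for $\operatorname{Re}s>-1-(n-2q)/2$. When a characteristic function extends analytically to a strip, the exponential moments in that strip are finite and equal the extension (Lukacs, 1970, §7.1). Thus (5) holds throughout this region. Its value depends on neither $w$ nor the algorithm.

For real $|s|\le n/8$, the quantity $\ln g_j(s)$ is a second difference of $\ln\Gamma$ with step $s/2$. Since $2q\le n/2$, all arguments are at least $1+n/8$, where $0\le(\ln\Gamma)''\le8/n$. Therefore
$$1\le\mathbb E|D(w)|^s\le e^{4qs^2/n}\qquad(|s|\le n/8). \tag{6}$$

**Step 4: The likelihood.** We claim that for every $\theta$,
$$\mathbb E_\theta\phi=c\,\mathbb E\big[\phi\,|D(e^{-i\theta})|^{-1}\big],\qquad c=\frac1{\mathbb E|D(1)|^{-1}}\le1. \tag{7}$$

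First suppose that the query maps and the output map are continuous, so that $\phi$ is continuous. Put $z=e^{i\theta}$. Let $\bar\phi(y_1,\dots,y_n)$ be the average of $\phi$ over eigenvectors, given eigenvalues $y_j=e^{i\theta_j}$. By symmetry we may restrict to the region where $y_1$ is the eigenvalue nearest to $z$. For $0<s<1$, up to a constant depending only on $n$, the quantity $(1-s)\mathbb E[\phi\,|\det(zI-U)|^{-s}]$ equals
$$\int\prod_{2\le j<l}|y_j-y_l|\left[\int_{y_1\text{ nearest}}\frac{1-s}{|y_1-z|^s}\prod_{j\ge2}\frac{|y_1-y_j|}{|z-y_j|^s}\;\bar\phi\;d\theta_1\right]d\theta_2\cdots d\theta_n.$$
In this region $|y_1-y_j|\le2|z-y_j|$, so the inner product over $j$ is at most $4^n$. For fixed $y_2,\dots,y_n\ne z$, it tends to 1 as $(y_1,s)\to(z,1)$. The measures $(1-s)|y_1-z|^{-s}d\theta_1$ have bounded mass and converge weakly to $2\delta_\theta$ as $s\uparrow1$.

The bracket therefore converges boundedly to $2\bar\phi(z,y_2,\dots,y_n)$. The remaining weight is the $\mathrm{COE}(N)$ density. Normalizing with the case $\phi=1$ and then applying (4), we obtain
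$$\mathbb E_\theta\phi=\lim_{s\uparrow1}\frac{\mathbb E[\phi\,|\det(zI-U)|^{-s}]}{\mathbb E|\det(zI-U)|^{-s}}=\lim_{s\uparrow1}\frac{\mathbb E[\phi\,|D(\bar z)|^{-s}]}{\mathbb E|D(\bar z)|^{-s}}.$$
By (6) and dominated convergence, this is (7).

Now let the maps be Borel, and fix $\theta$ and $\delta>0$. By the theorems of Lusin and Tietze, each map agrees with a continuous one outside a set of histories of probability at most $\delta/(q+1)$ under both laws. The resulting continuous algorithm has the same run, and the same $D$, except with probability $\delta$. By Cauchy–Schwarz and (6) with $s=-2$, both sides of (7) change by $O(\sqrt\delta)$. Letting $\delta\to0$ proves (7) in general.

**Step 5: The polynomial.** The function $G(\theta)=|D(e^{-i\theta})|^2$ is a trigonometric polynomial of degree at most $2q$. Let $S$ be the Taylor polynomial of $t^{-1/2}$ at $t=1$, of degree $r-1$. Put $a=|\ln G|$. We have $|G-1|\le ae^a$ and $a\le e^{3a}/8$, so the Lagrange remainder satisfies
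$$|G^{-1/2}-S(G)|\le|G-1|^re^{(r+1/2)a}\le8^{-r}e^{6ra}.$$
Applying (6) with $s=\pm12r$ gives
$$\mathbb Ee^{6ra}\le2e^{576qr^2/n}\le2^{r+1}.$$
By (7), $\mathbb E_\theta\phi$ is thus within $2\cdot4^{-r}\le2^{-r}$ of $c\,\mathbb E[\phi\,S(G(\theta))]$. The latter is a trigonometric polynomial of degree at most $2qr$. Since $\mathbb E_\theta\phi$ is even in $\theta$, the even part of this polynomial is at least as accurate. That even part is a polynomial in $\cos\theta$. ∎

### A.2 Proofs of Corollary 4.2 and Theorem 4.3

For the corollary, change the draws from $\nu$ to $\nu'$ one at a time. At each change, condition on the other draws and absorb them into $\Lambda$. Apply Theorem 4.1 to the indicator of any output event. The polynomial has the same mean under $\nu$ and $\nu'$, so the probability of the event changes by at most $2\cdot2^{-r}$. Summing over the $m$ changes proves the corollary. ∎

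For the theorem, take one probe and normalize $\sigma$ and $\hat\sigma$ to probability measures. Both are supported in $\mathcal I$, and they share $2qr$ moments. The simulator builds a Haar-rotated matrix from a mask and $p-N$ draws from $\hat\sigma$, and runs $\mathcal A$ on it. Define $H'$ in the same way using $\sigma$. Conditionally on the probe, Corollary 4.2 bounds the total variation distance by $2p\,2^{-r}\le0.01$.

Kolmogorov's maximal inequality gives $\max_j|\sum_{i\le j}(w_i-1)|=O(\sqrt p)$ with probability at least $0.995$. On this event, the distribution function of the normalized $\sigma$ is uniformly within $O(p^{-1/2})$ of $n_H/p$. By the Dvoretzky–Kiefer–Wolfowitz inequality, sampling changes the counts by $O(\sqrt p)$ with probability at least $0.995$. The mask changes them by at most $N$. ∎

### A.3 Lemmas for the Upper Bounds

**Lemma A.1.** *Let $H\succeq0$, $\lambda>0$, $0<\xi<1$ and $k\ge Q_\mu(\lambda)\lceil\ln(1/\xi)\rceil$. Suppose $z\in\mathbb C$ satisfies $|z-y|\ge y+\lambda$ for all $y\in[0,\mu_1]$. Then*
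$$\left|\int\frac{x}{x-z}\,d(\sigma-\hat\sigma)\right|\le\frac{2\xi}\lambda\int x\,d\sigma.$$

*Proof.* Let $j$ attain the minimum in (2), and put $t=\lceil\sqrt{\mu_j/\lambda}\,\rceil$. With $\mathrm{Ch}_t$ the Chebyshev polynomial of degree $t$, define
$$P(x)=\prod_{i<j}\frac{\mu_i-x}{\mu_i+\lambda}\cdot\left(\frac{\mathrm{Ch}_t(1-2x/\mu_j)}{\mathrm{Ch}_t(1+2\lambda/\mu_j)}\right)^{\lceil\ln(1/\xi)\rceil}.$$
If $\mu_j=0$, replace the last factor by $-x/\lambda$. In both cases $\deg P\le k$ and $P(-\lambda)=1$.

Since $\mathrm{Ch}_t(1+y)\ge1+t^2y$ for $y\ge0$, the Chebyshev denominator is at least 3. Hence $|P(\mu_i)|\le\xi$ for every $i$. All roots of $P$ lie in $[0,\mu_1]$, so the hypothesis on $z$ gives $|P(z)|\ge1$.

The measures $x\,d\sigma$ and $x\,d\hat\sigma$ share moments through degree $2k$. They therefore give the same integral to the polynomial $(1-P(x)/P(z))/(x-z)$. The remaining integrand has modulus at most $|P(x)|/\lambda$. They also give the same integrals to $1$ and $P^2$. By Cauchy–Schwarz, each of them integrates $|P|$ to at most $\xi\int x\,d\sigma$. ∎

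We use three elementary facts about $X\in\mathcal X_b$.

- **(B1)** If $X\succeq\sum_ia_ia_i^\top$ and $v=\sum_ic_ia_i$, then $v^\top X^{-1}v\le\sum_ic_i^2$.
- **(B2)** For any index set $S$, $v^\top X^{-1}v\ge v_S^\top X_{SS}^{-1}v_S$. Taking the last index gives $F_H(X)\ge\operatorname{Tr}H$.
- **(B3)** $X\preceq bI$. Indeed, a Cholesky factor $C$ has unit columns and at most $b$ nonzero entries per row, so $\|Cv\|^2\le b\|v\|^2$.

**Lemma A.2.** *For $0<\gamma\le1/2$ and any size, there is $X_\gamma\in\mathcal X_b$ such that every nonnegative nondecreasing vector $v$, with last entry $v_*$, satisfies*
$$v^\top X_\gamma^{-1}v\le\frac{\|v\|^2}{(1-\gamma)b}+\frac{2L^2v_*^2}{\gamma}.$$

*Proof.* Cut the indices into blocks of length $b$, starting from the right. Only the first block can be shorter.

Within a block we use the binary tree of Dwork et al. (2010). Put $h=\lfloor\log_2b\rfloor+1\le L$. For each $0\le j<h$, cut the block from the right into intervals of length $2^j$, allowing a shorter leftmost interval. Let $G=h^{-1}\sum_A\mathbf 1_A\mathbf 1_A^\top$, summed over all these intervals. Then $G$ is positive definite with unit diagonal. Every suffix $S$ is a disjoint union of at most $h$ intervals, so (B1) gives $\mathbf 1_S^\top G^{-1}\mathbf 1_S\le L^2$.

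Let $X_\gamma$ be block diagonal with blocks $(1-\gamma)\mathbf 1\mathbf 1^\top+\gamma G$. Suppose $v$ rises from $a$ to $a+\Delta$ on a block. There it equals $a\mathbf 1$ plus a nonnegative combination of suffix indicators of total weight $\Delta$. By the triangle inequality and (B1), the block contributes at most $a^2/(1-\gamma)+L^2\Delta^2/\gamma$. Summing over blocks, and using $\sum a^2\le\|v\|^2/b+v_*^2$ and $\sum\Delta^2\le v_*^2$, gives the claim. ∎

### A.4 Proof of Theorem 5.1(a)

Assume $H\ne0$, since otherwise every $X$ is optimal.

**Shortening the horizon.** Suppose $T>T_0$. Split $v=v(x)$ as $(v',v'')$, where $v''$ has length $T_0$, and let $v_*$ be the last entry of $v'$. Take any $X\in\mathcal X_b$, let $X''$ be its last $T_0\times T_0$ block, and put $f=v^\top X^{-1}v$.

By (B3), $f\ge T_0v_*^2/b$. Deleting the last $b$ indices of $v'$, or all of them if there are fewer, makes $X$ block diagonal. So (B2) and (B3) give
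$$f\ge\|v'\|^2/b-v_*^2+v''^\top X''^{-1}v''.$$
Combining this with Lemma A.2,
$$v^\top(X_\gamma\oplus X'')^{-1}v\le\frac f{1-\gamma}+\frac{3L^2v_*^2}\gamma\le(1+3\gamma)f.$$
It therefore suffices to show that $\hat X$ is $(1+O(\gamma))$-optimal at horizon $T_0$. We work at that horizon from now on.

**Sampling error.** Let $\tilde W=\int x\,v(x)v(x)^\top d\sigma$. On the range of $W$, the matrices
$$M_i=\mu_iW^{-1/2}v(\mu_i)v(\mu_i)^\top W^{-1/2}$$
are PSD and sum to $I$, so $M_i^2\preceq M_i$. For independent symmetric random matrices $Z_i$ and $t>0$, Tropp (2012, Theorem 3.6) gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_i Z_i\Big)\ge\gamma\Big]\le e^{-t\gamma}\operatorname{Tr}\exp\Big(\sum_i\ln\mathbb Ee^{tZ_i}\Big).$$
Take $Z_i=\pm(w_i-1)M_i$ and $t=\ell\gamma/4$. Since $\ln\mathbb Ee^{s(w_i-1)}\le2s^2/\ell$ for $|s|\le\ell/4$, we obtain
$$(1-\gamma)W\preceq\tilde W\preceq(1+\gamma)W \tag{8}$$
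except with probability $2T_0e^{-\ell\gamma^2/8}\le0.1$. The last diagonal entry of (8) shows that $\int x\,d\sigma\le(1+\gamma)\operatorname{Tr}H$.

**Quadrature error.** Put $\lambda=1/T_0$ and $\xi=\gamma^2/(30T_0^3)$. The bounds $\mu_1\le1$ and $\mu_j\le\tau/j$ show that the $k$ in Algorithm 1 meets the hypothesis of Lemma A.1. On the circle $|1-z|=1+\lambda$, we have $|z-y|\ge y+\lambda$ for all $y\in[0,1]$. On the same circle, $|1-z|^j\le e^2$ for $j\le2T_0$.

Cauchy's formula and Lemma A.1 therefore bound every entry of $\hat W-\tilde W$ by $30\xi T_0\int x\,d\sigma$. Hence $\|\hat W-\tilde W\|\le\rho$, and (8) gives
$$(1-\gamma)W\preceq\hat W+\rho I\preceq(1+\gamma)W+2\rho I.$$

**Conclusion.** For any $X\in\mathcal X_b$, compare $\hat X$ with the feasible matrix $(1-\gamma)X+\gamma I$. Using (B2) in the last step,
$$(1-\gamma)F_H(\hat X)\le\frac{1+\gamma}{1-\gamma}F_H(X)+\frac{2\rho T_0}\gamma\le\Big(\frac{1+\gamma}{1-\gamma}+3\gamma\Big)F_H(X).$$
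A small enough $\gamma$ gives the factor $R$. The number of products is $\ell(k+1)=O_\gamma(BL^3)$. ∎

### A.5 Matching Moments

**Lemma A.3.** *Let $k\ge2$, $s>0$ and $z=s/k^2$. There is a positive measure $\omega$ on $[z,s]$ with $\int y\,d\omega\le9$, and hence with mass at most $9/z$, that has the following property. For each $x\in[0,z]$ there is a signed measure $\omega_x$ with $|\omega_x|\le x\omega$ and*
$$\int y^j\,d\omega_x=x^j\qquad(1\le j\le k).$$

*Proof.* Let $y_0,\dots,y_k$ be the extrema of $\mathrm{Ch}_k$, mapped to $[z,s]$. Let $P_0,\dots,P_k$ be their Lagrange basis polynomials. Define
$$\omega=\sum_l\frac{|P_l(0)|}{y_l}\delta_{y_l},\qquad\omega_x=\sum_l\frac{xP_l(x)}{y_l}\delta_{y_l}.$$
Interpolating $y^{j-1}$ gives the moment identities. All roots of $P_l$ lie in $[z,s]$, so $|P_l(x)|\le|P_l(0)|$. The signs of $P_l(0)$ alternate, which gives
$$\sum_l|P_l(0)|=\mathrm{Ch}_k\Big(\frac{s+z}{s-z}\Big)\le\Big(\frac{k+1}{k-1}\Big)^k\le9.\qquad∎$$

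In the remaining proofs, $k=2qr$ and $N=1000qr$. An *instance from $\nu$* is a Haar-rotated matrix whose eigenvalues are a mask on $[0,s]$, together with $m$ independent draws from $\nu$ and enough zeros to reach dimension $p$. A measure of mass less than 1 is completed by an atom at zero. We always arrange $2m\,2^{-r}\le0.01$.

### A.6 Proof of Theorem 5.1(b)

**Parameters.** Replacing $\tau$ by $\min\{\tau,\sqrt b\}$, we may assume $B^3=b\tau\le b^{3/2}$. Let $K$ be a large integer depending only on $R$, and set
$$r=\lceil\log_2(200b^2)\rceil,\qquad x_i=2^{K+1-i}/b\quad(1\le i\le K),$$
$$z=36L^2x_1,\qquad s=k^2z,\qquad m=\lceil3NsL^2/x_K\rceil,\qquad t_0=mx_K/3.$$
The assumption on $q$ gives $k=O(c_RB/L^2)$. Also $s=O_K(k^2L^2/b)$ and $NsL^2\le t_0=O_K(k^3L^4/b)$. For small enough $c_R$, it follows that
$$s\le1,\qquad105\,t_0\le\tau,\qquad N\le m\le b\tau/2.$$
In particular $N+m\le p$ and $m\le b^2$.

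**The instances.** Let $a_i=1/(1-\omega_{x_i}(\mathbb R))$, which lies in $[2/3,2]$. Define
$$\pi_i=a_i(\delta_{x_i}-\omega_{x_i})+2x_1\omega.$$
By Lemma A.3, these measures are positive, and their moments of degrees $0,\dots,k$ do not depend on $i$. The mass of $\pi_i$ away from $x_i$ is at most $36x_1/z=L^{-2}$.

Put $d\nu_i(y)=\frac{x_K}{3y}\,d\pi_i(y)$, which has mass at most 1. After completion at zero, the $\nu_i$ share their first $k$ moments.

In an instance from $\nu_i$, the number of draws equal to $x_i$ is binomial with mean $a_it_0/x_i\ge10^4$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.98$:

- The draws equal to $x_i$ have a sum in $[t_0/3,4t_0]$.
- The other draws sum to at most $100\,t_0/L^2$.

The mask sums to at most $Ns\le t_0/L^2$. On this event the instance belongs to the input class.

**Each instance has a good mixing matrix.** Use the blocks of Lemma A.2. On each block, let $u$ be $v(x_i)$ divided by its largest entry there. Let $X^{(i)}$ be block diagonal with blocks $uu^\top+\operatorname{diag}(1-u_t^2)$, and put
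$$X=\tfrac12\big(X^{(i)}+X_{1/2}\big)\in\mathcal X_b.$$
Since $x_i\ge2/b$, (B1) gives
$$v(x_i)^\top X^{-1}v(x_i)\le2\sum_{j\ge0}(1-x_i)^{2bj}\le3.$$
For any eigenvalue $y>0$ we have $\|v(y)\|^2\le1/y$. By Lemma A.2, it contributes at most $4/b+8L^2y$ to $F_H(X)$. This is at most $12L^2y$ for a nonzero draw, and at most $12L^2s$ for a mask eigenvalue. Altogether,
$$F_H(X)\le12t_0+1200t_0+12t_0\le1300\,t_0.$$
The draws at $x_i$ sum to at least $t_0/3$. So, on the event above, every $R$-optimal $X$ satisfies
$$v(x_i)^\top X^{-1}v(x_i)\le3900R. \tag{9}$$

**No mixing matrix serves many instances.** Suppose an algorithm solves the task. Its output satisfies (9) with probability at least $0.65$ on an instance from $\nu_i$. By Corollary 4.2, it does so with probability at least $0.64$ on an instance from $\nu_1$. Hence some single $X\in\mathcal X_b$ satisfies (9) for every $i$ in a set $S$ of size $h\ge K/2$.

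The lags $l_j=\lceil1/x_j\rceil$ are distinct and at most $T-1$, and $1\le x_jl_j\le2$. Let
$$M=\big((1-x_i)^{l_j}\big)_{i,j\in S}.$$
Let $X_0$ be the principal submatrix of $X$ on the coordinates with these lags. By (B2) and (9), the nuclear norm of $M$ satisfies
$$\|M\|_*\le\|MX_0^{-1/2}\|_F\,\|X_0^{1/2}\|_F\le h\sqrt{3900R}.$$

On the other hand, $1-M_{ij}\le2\cdot2^{j-i}$ for $i\ge j$, and $M_{ij}\le2^{i-j}$ for $i<j$. By Schur's test, $M$ is within operator norm 5 of the lower triangular all-ones matrix. The singular values of that matrix are (see Henzinger et al., 2023)
$$\Big(2\sin\frac{(2j-1)\pi}{4h+2}\Big)^{-1}\ge\frac h{\pi j},\qquad 1\le j\le h.$$
Thus $\|M\|_*\ge h(\pi^{-1}\ln h-5)$. For $K$ large enough in terms of $R$, the two bounds contradict each other. ∎

### A.7 Proofs of Theorems 6.1 and 6.2

**Upper bounds.** For any $f\ge0$, the variable $\int f\,d\sigma$ has mean $\operatorname{Tr}f(H)$ and variance at most $(2/\ell)(\operatorname{Tr}f(H))^2$. A constant number of probes therefore gives any fixed relative accuracy $\gamma$ with probability at least $0.95$. Lemma A.1 at $z=-\lambda$ gives
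$$\left|\int\frac x{x+\lambda}\,d(\sigma-\hat\sigma)\right|\le2\xi\Big(1+\frac{\mu_1}\lambda\Big)\int\frac x{x+\lambda}\,d\sigma. \tag{10}$$
Taking $\xi=\gamma/(2+2u_1/\lambda)$ proves the upper bound in Theorem 6.1.

For Theorem 6.2(i), output $\int x^\alpha d\hat\sigma$. Assume $S=\operatorname{Tr}H^\alpha>0$, and put $\lambda_0=(\gamma S/p)^{1/\alpha}$. Since $\mu_j\le(S/j)^{1/\alpha}$, the choice $j=\lceil p^{1/(1+2\alpha)}\rceil$ shows that $Q_\mu(\lambda_0)=O(p^{1/(1+2\alpha)})$. Also $\mu_1/\lambda_0\le(p/\gamma)^{1/\alpha}$. Neither bound depends on $S$.

So $O(p^{1/(1+2\alpha)}\log p)$ steps make the relative error in (10) at most $\gamma$ for all $\lambda\ge\lambda_0$. Now use
$$x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac x{x+\lambda}\,\lambda^{\alpha-1}d\lambda.$$
With probability at least $0.95$, both measures have mass at most $2p$. The range $\lambda<\lambda_0$ then contributes at most $2p\lambda_0^\alpha=2\gamma S$ to each integral. The total relative error is $O(\gamma)$. For (ii), apply (i) to $H^2$.

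**A pair of measures.** For $0<x\le z/18$, define
$$\nu=\tfrac12(\delta_x+x\omega-\omega_x),\qquad\nu'=\tfrac12x\omega,$$
completed at zero. By Lemma A.3, these are probability measures with the same first $k$ moments. They satisfy
$$\nu(\{x\})=\tfrac12,\qquad\nu'\big((0,s]\big)\le\frac{5x}z,\qquad\int y^\alpha d\nu'\le5x^\alpha\Big(\frac xz\Big)^{1-\alpha}. \tag{11}$$
For large $m$, at least $m/4$ draws from $\nu$ equal $x$ with probability at least $0.99$.

In each case below, the target quantity differs between the two instances by more than a factor $R^2$, with probability at least $0.99$ on each side. An estimator would then distinguish them with advantage above $0.3$, contradicting Corollary 4.2.

**Lower bound in Theorem 6.1.** Take
$$r=\lceil\log_2(200Q)\rceil,\qquad m=\lfloor Q/4\rfloor,\qquad s=\lambda Q^2/4,\qquad x=\lambda.$$
For small $c_R$, the hypothesis on $q$ makes $Q$ large. It also gives $N=O(c_RQ)$ and $x/z=4k^2/Q^2=O(c_R^2)$.

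With $j=N+m\le Q/2$, definition (2) gives $u_j\ge s>0$. Hence $j\le p$, and both instances belong to the input class. Under $\nu$, we have $d_H(\lambda)\ge m/8$. Under $\nu'$, (11) and Markov's inequality give
$$d_H(\lambda)\le\operatorname{rank}H\le N+500\,mx/z=O(c_RQ).$$
A small enough $c_R$ gives the required separation. ∎

**Lower bounds in Theorem 6.2.** Suppose $1\le q\le c\,p^{1/(1+2\alpha)}/\log p$. Take
$$r=\lceil\log_2(200p)\rceil,\qquad m=p-N\ge p/2,\qquad s=1,\qquad x=\beta/k^2,$$
for a constant $\beta\le1/18$. Under $\nu$, we have $\operatorname{Tr}H^\alpha\ge mx^\alpha/4$. Under $\nu'$, (11) and Markov's inequality give
$$\frac{\operatorname{Tr}H^\alpha}{mx^\alpha}\le500\,\beta^{1-\alpha}+\frac N{mx^\alpha}=500\,\beta^{1-\alpha}+O\big(c^{1+2\alpha}\beta^{-\alpha}\big).$$
Choosing first $\beta$ and then $c$ small proves (i).

For (ii), place the mask on $[-1,1]$ and replace each draw $y$ by $\pm\sqrt y$ with a uniform sign. The moments still match. The mask still contributes at most $N$, so the same bounds hold for $\sum_i|\mu_i|^{2\alpha}$.

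Finally, take $\alpha=1/2$ in this signed construction. Under $\nu$, at least $m/8$ draws equal $+\sqrt x$ with probability at least $0.99$. Under $\nu'$, the sum of the positive eigenvalues is at most $\sum_i|\mu_i|$, which was just bounded. This gives the same separation for $\sum_i\max(\mu_i,0)$. ∎
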